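# Stochastic Complexity of Three-Layer Networks with Many Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three-layer neural networks are singular learning machines, and their stochastic complexity grows like $\lambda\log n$. The Newton diagram does not give the coefficient $\lambda$, because the Kullback information begins with squares of quadratic forms. In this paper, we propose a method that uses the symmetry among hidden units in place of non-degeneracy. For tanh networks with $N$ inputs and $M$ outputs, it gives the exact value of $\lambda$ for every true network when there are fewer than $M+N+\lfloor (N+1)(M-N/\sqrt2)_+\rfloor$ redundant units. Only finitely many pairs of $N-M$ and the redundancy are excluded. In the same range, we determine the coefficients of the Vandermonde matrix type singularities at the origin, without exception.

## 1. Introduction

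Layered neural networks are standard tools of information engineering. When a network has more hidden units than the true function needs, the true parameters form a set with singularities, and BIC no longer approximates the marginal likelihood. Watanabe showed that half the dimension must then be replaced by a rational number $\lambda$, the learning coefficient [2].

Yamazaki, Aoyagi and Watanabe proposed to compute $\lambda$ from the Newton diagram, after a substitution that makes the Kullback information non-degenerate [1]. They pointed out that their algorithm stops at a face containing $(\zeta_1\zeta_2+\zeta_3\zeta_4+\cdots)^2$, and left this case open. Three-layer networks are of exactly this kind. If the redundant units have weights $a_{mi}$ and $b_{ij}$, their Kullback information begins with the squares of $\sum_i a_{mi}b_{ij}$.

Aoyagi and Watanabe solved linear networks [3]. For tanh networks, Aoyagi reduced the problem to Vandermonde matrix type singularities. To our knowledge, the published exact values are confined to one input [4], [5], or at most three hidden units [6], [7]. Bounds are known in other cases [6], [8]. General algorithms treat one function at a time [9], [10], and give no formula in the sizes of the layers.

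In this paper, we obtain such a formula for arbitrary numbers of inputs and outputs. Put
$$B=M+N+\big\lfloor (N+1)(M-N/\sqrt2)_+\big\rfloor ,$$
where $t_+=\max\{t,0\}$. Let the true network have $r$ hidden units and the learner $r+h$, with $h<B$. If $h+N-M\ge6$, then, apart from the few cases excluded in Theorem 2,
$$2\lambda=r(M+N)+\min\Big\{Mh,\ Nh-\frac23\max_{0\le p\le\min(h,N)}p\,(h+N-M-p)\Big\}.$$
Theorem 2 also treats $h+N-M<6$. For $M=N$, the range extends to about $0.29N^2$ redundant units.

Upper bounds of this type go back to [6], [7]. Our contribution is the matching lower bound. We show that only divisors invariant under permutations of the units need to be examined, and we estimate their Jacobians one unit at a time.

## 2. Bayesian Learning, Stochastic Complexity and Thresholds

Let $X_1,\dots,X_n$ be independent samples from $q(x)$. Let $p(x|w)$ be a learning machine that realizes $q$, with a positive smooth prior $\varphi$ on a compact set $W$. The average stochastic complexity and the Kullback information are
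$$F(n)=-E\log\int\prod_{i=1}^n\frac{p(X_i|w)}{q(X_i)}\,\varphi(w)dw,\qquad H(w)=\int q(x)\log\frac{q(x)}{p(x|w)}dx .$$
Let $-\lambda$ be the largest pole of $\int H(w)^z\varphi(w)dw$, and $m$ its order. For the networks studied here,
$$F(n)=\lambda\log n-(m-1)\log\log n+O(1),$$
and the generalization error is $\lambda/n+o(1/n)$ [2].

For an ideal $I$ with real generators, let $\lambda_w(I)$ be the local coefficient at $w$ of their sum of squares. Take a log resolution of $I$ over $\mathbb C$. Along each of its divisors $E_j$, let $I$ have order $o_j$ and the Jacobian order $A_j-1$. The *log canonical threshold* is $\operatorname{lct}(I)=\min_jA_j/o_j$. We use the following known facts.

**(F1)** [2], [11]. The coefficient $\lambda$ is the minimum of the local coefficients. These are monotone under inequalities $H_1\le CH_2$, and additive for sums in separate variables. If $\{H\le C\epsilon^2\}$ has volume at least $c\epsilon^T$ for small $\epsilon$, then $2\lambda\le T$.

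**(F2)** [11], [12]. We have $2\lambda_w(I)\ge\operatorname{lct}(I)$, since the left side is a minimum over fewer divisors. If $I$ is homogeneous and $\mathfrak m$ is the ideal of the origin, then $\operatorname{lct}(I+\mathfrak m^t)\to\operatorname{lct}(I)$ as $t\to\infty$.

**(F3)** (Connectedness theorem [13, Theorem 7.4].) If $I$ vanishes only at the origin, the union of the divisors $E_j$ attaining the minimum is connected.

## 3. Valuations and Resolution of Singularities

In this section, we express the Jacobian of a resolution without choosing charts.

A *divisorial valuation* $v$ of a function field over $\mathbb C$ is the order of vanishing along a prime divisor of a smooth model. Let $\mathcal O$ be its valuation ring and $\pi$ a uniformizer. The *index* of a submodule of $\mathcal O^d$ is the length of the quotient.

**Definition 1** *Let $\Lambda$ be the module of $\mathbb C$-derivations $D$ of the field such that $v(Df)\ge v(f)$ for all $f$. For an algebraically independent tuple $w\in\mathcal O^d$, let $A_v(w)$ be the index of $\{Dw: D\in\Lambda\}$.*

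In local coordinates $u_1=\pi,u_2,\dots$, a basis of $\Lambda$ is $u_1\partial_1,\partial_2,\dots$. Hence $A_v(w)=A_j$ when $w$ is the coordinate vector of $\mathbb C^d$ and $v$ belongs to $E_j$.

**Lemma 1** *Let $I\subset\mathbb C[w]$ be a nonzero proper ideal.*

*(a) In the setting of Definition 1, $A_v(w)\ge\operatorname{lct}(I)\,v(I)$.*

*(b) Let $I$ be homogeneous and stable under a finite linear group. If $A_v(w)\ge L\,v(I)$ for all invariant divisorial valuations of $\mathbb C(w)$ with $w\in\mathcal O^d$, then $\operatorname{lct}(I)\ge L$.*

**(Proof of Lemma 1)** (a) By properness, the $\mathcal O$-point $w$ lifts to a log resolution. In local coordinates $u_j$ there, $Du_j\in u_j\mathcal O$. The chain rule gives
$$A_v(w)\ge\sum_j A_jv(u_j)\ge\operatorname{lct}(I)\sum_j o_jv(u_j)=\operatorname{lct}(I)\,v(I).$$

(b) We use the tie-breaking argument of birational geometry. By (F2), we may replace $I$ by $I+\mathfrak m^t$. Resolve it by blowing up smooth invariant centers over the origin. Then distinct divisors in one orbit are disjoint.

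Choose an invariant, relatively very ample divisor $-\sum e_jE_j$. It is the pullback of an ideal $I'$. Since ampleness is an open condition, we may assume that $e_j/A_j$ takes different values on different orbits. For large $s$, the threshold of $I^sI'$ is then attained on exactly one orbit, which also attains $\operatorname{lct}(I)$. By (F3), this orbit is a single divisor. Its valuation is invariant. **(End of Proof)**

**Definition 2** (Aoyagi [5]) *Let $Q\ge1$, $a_i\in\mathbb R^M$ and $b_i\in\mathbb R^N$ for $1\le i\le k$. The Vandermonde ideal $I_Q(k)$ is generated by*
$$\sum_{i=1}^k a_{mi}\,b_i^{\kappa},\qquad 1\le m\le M,\quad |\kappa|=1,\ Q+1,\ 2Q+1,\dots$$

For real $\mu$, put
$$L_Q(k,\mu)=\min\Big\{\mu k,\ Nk-\frac{Q}{Q+1}\max_{0\le p\le\min(k,N)}p\,(k+N-\mu-p)\Big\},\tag{1}$$
where $p$ runs over integers.

**Example 1** *For $M=N=k=Q=2$, the Newton diagram in the given coordinates suggests $\lambda=2$. Theorem 1 below gives $\lambda=L_2(2,2)/2=5/3$.*

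## 4. Main Results

### 4.1. Proposed Method

Let $v$ be a divisorial valuation of a field containing $\mathbb C(b)$, with all $b_i\in\mathcal O^N$. We define an index set $X$ and a module $P$ of polynomials in $N$ variables over $\mathcal O$.

- For $Q\ge2$, let $X=\{1,\dots,k\}$, and let $P$ be spanned by the monomials of degrees $1,Q+1,2Q+1,\dots$.
- For $Q=1$, let $X=\{0,\dots,k\}$, $b_0=0$ and $a_0=-\sum_{i\ge1}a_i$, and let $P$ consist of all polynomials.

In both cases, a product of $Q+1$ elements of $P$ lies in $P$. The permutations of $X$ act linearly on $(a,b)$ and preserve $I_Q(k)$. For $Q=1$, a permutation is followed by the translation that returns $b_0$ to the origin. We call $v$ *symmetric* if its restriction to $\mathbb C(b)$ is invariant.

The module $V=\{(f(b_i))_{i\in X}: f\in P\}$ has full rank. Let $\pi^{s_i}$, $i\in X$, be its elementary divisors, with $s_i$ nondecreasing. For $Q=1$, we have $s_0=0$. Elementary divisors are also used for linear networks in [14]. Put
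$$\ell(\sigma)=\sum_{i=1}^k(\sigma-s_i)_+ .$$
For an integer $e\ge0$, the Smith normal form shows that
$$V_e^\perp=\Big\{y\in\mathcal O^k:\sum_{i=1}^k y_ib_i^\kappa\in\pi^e\mathcal O\text{ for all }\kappa\text{ of Definition 2}\Big\}$$
has index $\ell(e)$.

Let $c_i$ be the index in $\mathcal O^N$ of
$$\Lambda_i=\{Db_i: D\in\Lambda,\ Db_1=\dots=Db_{i-1}=0\}.$$
Then $A_v(b)=c_1+\dots+c_k$. Our method is to bound each $c_i$ by the $s_l$. The triangular bases below are similar to Bhargava's $P$-orderings [15].

**Lemma 2** *Let $v$ be symmetric, and let $Z$ be a proper subset of $X$. Write $s(Z)$ for the $(|Z|+1)$-th term of $(s_i)_{i\in X}$.*

*(a) Some $g_Z\in P$ vanishes at the points indexed by $Z$ and has order exactly $s(Z)$ at all the others.*

*(b) Let $\sigma\le s(Z)$. If $f\in P$ has order at least $\sigma$ at the points indexed by $Z$, the same holds at all points.*

**(Proof of Lemma 2)** The index of the projection of $V$ to $\mathcal O^Z$ is the least order of a maximal minor of $(b_i^\kappa)_{i\in Z}$, where $\kappa$ runs over the monomials of $P$. By symmetry, it depends only on $|Z|$. It is therefore the sum of the first $|Z|$ exponents $s_i$. Comparing $Z$ with $Z\cup\{i\}$, we get
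$$\{f(b_i): f\in P,\ f|_Z=0\}=\pi^{s(Z)}\mathcal O\qquad(i\notin Z).$$
A general $\mathbb C$-linear combination of such $f$ proves (a).

Order $X$ so that $Z$ comes first. The polynomials of (a) for the initial segments give a triangular basis of $V$. Expand $f$ in this basis. By induction, each of the first $|Z|$ terms has order at least $\sigma$ at its pivot, hence at every point. The other terms have order at least $s(Z)$. This proves (b). **(End of Proof)**

For $1\le u\le k$, define a sum $z_u$ of $Q+1$ exponents. For $Q=1$, put
$$z_u=s_{\lfloor (u+1)/2\rfloor}+s_{\lceil (u+1)/2\rceil}.$$
For $Q\ge2$, put
$$z_1=(Q+1)s_1,\qquad z_u=(Q-1)s_1+s_{\lfloor u/2\rfloor+1}+s_{\lceil u/2\rceil+1}\quad(u\ge2).$$
Also put $\omega=1+(Q+1)(N+1)/2$ and $N'=N(N+3)/2$.

**Lemma 3** *Let $v$ be symmetric and $1\le i\le k$. For integers $0\le\sigma\le s_i$ and $0\le\theta\le k$,*
$$c_i\ge N\sigma-\ell(\sigma)+\sum_{u=1}^\theta(\sigma-z_u),\tag{2}$$
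$$\omega\,c_i\ge N'\sigma-\ell(\sigma).\tag{3}$$

**(Proof of Lemma 3)** Let $\mathfrak a\subset P$ consist of the polynomials of order at least $\sigma$ at all points. The length of $P/\mathfrak a$ is $\ell(\sigma)$ for $Q\ge2$, and $\sigma+\ell(\sigma)$ for $Q=1$.

Suppose that $\mathcal O$-linear maps $T_1,\dots,T_d:P\to\mathcal O$ send $\mathfrak a$ into $\pi^\sigma\mathcal O$. Considering the image of $P$ in $(\mathcal O/\pi^\sigma)^d$, we see that any test polynomials $f_1,\dots,f_d\in P$ satisfy
$$\operatorname{length}(P/\mathfrak a)\ge d\sigma-v(\det(T_jf_l)).\tag{4}$$
Evaluations at the points are such maps. For $Q=1$, we always include evaluation at $b_i$ and the test polynomial $1$. This accounts for the extra $\sigma$.

Further maps come from derivations. Choose $D_1,\dots,D_N\in\Lambda$ that kill $b_1,\dots,b_{i-1}$, with $D_jb_i$ a basis of $\Lambda_i$. Write $f^{D}$ for the result of applying $D$ to the coefficients of $f$.

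If $f\in\mathfrak a$, then $f^{D_j}(b_l)=D_j(f(b_l))$ has order at least $\sigma$ for $l<i$. Lemma 2(b) gives $f^{D_j}\in\mathfrak a$. Hence the maps
$$T_jf=D_j(f(b_i))-f^{D_j}(b_i)=\nabla f(b_i)\cdot D_jb_i,$$
$$T_{jl}f=D_j(T_lf)-T_l(f^{D_j})=\nabla^2f(b_i)(D_jb_i,D_lb_i)+\nabla f(b_i)\cdot D_jD_lb_i$$
send $\mathfrak a$ into $\pi^\sigma\mathcal O$.

On the $N$ coordinate functions, the $T_j$ have a determinant of order $c_i$. All our other test polynomials will have zero gradient at $b_i$, so the determinants are block triangular.

For (2), we use products as in Castelnuovo's argument for points in general position [16]. Let $Q\ge2$, list $X$ as $j_1=i,j_2,\dots,j_k$, and put $g=g_\emptyset$. Take
$$f_1=g^{Q+1}-(Q+1)g(b_i)^Qg,\qquad f_u=g^{Q-1}g_Zg_{Z'}\quad(u\ge2).$$
Here $Z\cup Z'=\{j_1,\dots,j_{u-1}\}$, $Z\cap Z'=\{i\}$, and the sizes of $Z$ and $Z'$ differ by at most one. For $Q=1$, list $X$ as $j_0=i,j_1,\dots,j_k$. Take $f_u=g_Zg_{Z'}$ in the same way, with $Z\cup Z'=\{j_0,\dots,j_{u-1}\}$.

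In both cases, $f_u$ has zero gradient at $b_i$, vanishes at the points listed before $j_u$, and has order $z_u$ at $b_{j_u}$. Apply (4) to the $T_j$ and the evaluations at $b_{j_1},\dots,b_{j_\theta}$. The determinant has order $c_i+\sum_{u\le\theta}z_u$, which gives (2).

For (3), choose a basis $y_1,\dots,y_N$ of the linear forms with $y_1(b_i)=\pi^\tau$ and $y_l(b_i)=0$ for $l>1$. For $j\le l$, subtract a linear form from $y_1^{Q-1}y_jy_l$ so that its gradient at $b_i$ vanishes. The Hessians of these polynomials at $b_i$ are $\pi^{(Q-1)\tau}$ times a basis of the quadratic forms.

Apply (4) to the $T_j$ and the $T_{jl}$ with $j\le l$. The determinant has order
$$c_i+(N+1)c_i+(Q-1)\tau N(N+1)/2.$$
Since $\Lambda_i\subset\pi^\tau\mathcal O^N$, we have $N\tau\le c_i$. So this order is at most $\omega c_i$. **(End of Proof)**

To add up the inequalities (2), we use the function
$$\chi(t)=\sum_{i\ge1}(t-2i+1)_+=\max_{p\in\mathbb Z_{\ge0}}p(t-p).$$
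For $t\ge1$, it is strictly increasing and satisfies $\chi(t)-\chi(t-2)=t-1$. The maximum is attained when $|t-2p|\le1$.

**Lemma 4** *For real $t$ and $x$, the following hold.*

*(a) If $2\chi(t)\le\chi(x)$, then $\chi(t-1)+\chi(t-2)\le\chi(x-2)$.*

*(b) If $3\chi(t)\le\chi(x)$, then $2\chi(t-1)\le\chi(x-2)$.*

**(Proof of Lemma 4)** We may assume $t>2$. After decreasing $x$, we may also assume equality in the hypothesis.

(a) Put $\delta=\chi(t)-\chi(t-1)$. The left side equals $\chi(x)-(t+\delta-1)$, so we need $x\le t+\delta$. Equivalently, we need $\chi(t+\delta)\ge2\chi(t)$. Choose $p$ with $|t-2p|\le1$, so that $\chi(t)=p(t-p)$. If $t\ge2p$, then $\delta=p$ and $\chi(t+p)\ge2p(t-p)$. If $t\le2p$, then $\delta=t-p$ and $\chi(2t-p)\ge p(2t-2p)$.

(b) We have $\chi(t-1)\le\chi(t)-1$ and $\chi(x)\ge3(x-3)$. Thus
$$2\chi(t-1)\le\tfrac23\chi(x)-2\le\chi(x)-x+1=\chi(x-2).$$
**(End of Proof)**

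**Lemma 5** *Let $v$ be symmetric, let $e\ge1$ be an integer, and put $t_i=\min\{s_i/e,1\}$. For real $\mu$ and $1\le j\le\min\{k,\mu+N+1\}$,*
$$\sum_{i=1}^j\Big(\frac{c_i}{e}+\mu(1-t_i)\Big)\ge L_Q(j,\mu).$$

**(Proof of Lemma 5)** Use (2) with $\sigma=et_i$. It remains true when each $s_l$ in $z_u$ is replaced by $et_l$. Indeed, the altered terms form a final segment of the sum and are still nonpositive, so we can apply (2) with a smaller $\theta$. By linear interpolation, we may also use real values $\theta=\theta_i\in[0,k]$.

Put $\alpha=j+N-\mu$, $\beta=j-N+\mu$ and $\gamma_i=2i-1-\alpha$. Let $\nu_l$ be the total weight with which $s_l$ occurs in the $z_u$ used for $i=1,\dots,j$. Summing over $i$ gives the lower bound
$$\mu j-\sum_{i=1}^j(\gamma_i-\theta_i)t_i-\sum_l\nu_lt_l.\tag{5}$$

If $\beta\le1$, all $\gamma_i\le0$, and the choice $\theta_i=0$ gives at least $\mu j$. If $\alpha\le1$, all $\gamma_i\ge0$, and the same choice gives at least $Nj$. Assume now $\alpha,\beta>1$. Then
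$$\sum_{i=l}^j(-\gamma_i)_+=\chi(\alpha-2l+2),\qquad \sum_{i=1}^j(\gamma_i)_+=\chi(\beta)=\chi(\alpha)-(N-\mu)j.$$
Choose $\eta\ge1$ and $\theta_i$ by
$$\chi(\eta)=\min\Big\{\chi(\beta),\frac{\chi(\alpha)}{Q+1}\Big\},\qquad\theta_i=(\eta-2(j-i)-1)_+ .$$
Then $\eta\le\min\{\alpha,\beta\}\le j$ and $\theta_i\le(\gamma_i)_+$. Moreover, $\sum_i(\theta_i-u)_+=\chi(\eta-u)$ for $u\ge0$.

Put $S_l=\sum_{i\ge l}\nu_i$. Counting indices in the definition of $z_u$ gives $S_1=(Q+1)\chi(\eta)$ and
$$S_l=\begin{cases}\chi(\eta-2l+3)+\chi(\eta-2l+2)&(Q=1,\ l\ge2),\\ 2\chi(\eta-1)&(Q\ge2,\ l=2),\\ \chi(\eta-2l+4)+\chi(\eta-2l+3)&(Q\ge2,\ l\ge3).\end{cases}$$
The conclusion of Lemma 4(a) implies its hypothesis for $(t-2,x-2)$, so it can be iterated. For $Q=1$, start from $(\eta,\alpha)$. For $Q\ge2$, apply Lemma 4(b) once and start from $(\eta-1,\alpha-2)$. We obtain $S_l\le\chi(\alpha-2l+2)$ for all $l$.

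Since the $t_i$ are nonnegative and nondecreasing, summation by parts gives $\sum\nu_lt_l\le\sum(-\gamma_i)_+t_i$. As $t_i\le1$, the bound (5) is at least
$$\mu j-\chi(\beta)+\chi(\eta)=\min\Big\{\mu j,\ Nj-\frac{Q}{Q+1}\chi(\alpha)\Big\}.$$
We have $\alpha\le2N+1$ and $\alpha<2j$, so the maximum defining $\chi(\alpha)$ is attained with $p\le\min(j,N)$. The right side is therefore $L_Q(j,\mu)$. **(End of Proof)**

### 4.2. Vandermonde Matrix Type Singularities

**Theorem 1** *For all $M,N,Q\ge1$ and $1\le k\le B$,*
$$2\lambda_0(I_Q(k))=\operatorname{lct}(I_Q(k))=L_Q(k,M).$$

**(Proof of Theorem 1)** *Upper bound.* The region $a=O(\epsilon)$ gives $2\lambda_0\le Mk$. Next fix $p\le\min(k,N)$, and put $t=\epsilon^{1/(Q+1)}$. Let $b_1/t,\dots,b_p/t$ range near the first $p$ unit vectors. Substitute
$$b_i=\sum_{l\le p}C_{il}b_l+b_i'\quad(i>p),\qquad a_l=a_l'-\sum_{i>p}C_{il}a_i\quad(l\le p),\tag{6}$$
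where $b_i'$ is orthogonal to $b_1,\dots,b_p$. Let the $C_{il}$ and the $a_i$ with $i>p$ range over small fixed neighborhoods of zero. Require $b_i'=O(\epsilon)$ and $a_l'=O(\epsilon/t)$.

All generators are $O(\epsilon)$ on this region. Its volume is of order
$$t^{Np+p(k-p)}\,\epsilon^{(N-p)(k-p)}\,(\epsilon/t)^{Mp}=\epsilon^{\,Nk-\frac{Q}{Q+1}p(k+N-M-p)}.$$
By (F1), $2\lambda_0\le L_Q(k,M)$.

*Lower bound.* Let $v$ be an invariant valuation of $\mathbb C(a,b)$ with $e=v(I_Q(k))>0$. Differentiate the generators by some $D\in\Lambda$ with $Db=0$. This shows that each row of $Da$ lies in $V_e^\perp$. Hence
$$\frac{A_v(a,b)}{e}\ge\sum_{i=1}^k\frac{c_i}{e}+MS,\qquad S=\frac{\ell(e)}e=\sum_{i=1}^k(1-t_i).\tag{7}$$
By Lemma 1(b) and (F2), it suffices to bound (7) below by $L_Q(k,M)$. For $k\le M+N+1$, this is Lemma 5.

Let $M+N+1<k\le B$. For an integer $j\le k$, put $\mu=M-(k-j)/\omega$. Lowering $j$ by one lowers $j-\mu$ by $1-1/\omega$. So we can choose $j$ with $N\le j-\mu\le N+1$. Then
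$$(N+1)(M-\mu)\le(\omega-1)(M-\mu)=k-M-(j-\mu)\le B-M-N,$$
and hence $\mu\ge N/\sqrt2$.

For $i>j$, we have $i>N$ and $\ell(et_i)/e\le S-i(1-t_i)$. Since $(N'-N)/\omega\le N/2\le\mu$, inequality (3) gives
$$\frac{c_i}{e}\ge\frac{N'-S}{\omega}-\mu(1-t_i).$$
Sum this over $i>j$, and apply Lemma 5 to the other terms. It follows that (7) is at least $L_Q(j,\mu)+(M-\mu)N'$.

In $L_Q(j,\mu)$, the best value of $p$ is $N$. Also $2\mu j-N(j+\mu)\ge2\mu^2-N^2\ge0$, so
$$\frac{N(j+Q\mu)}{Q+1}\le\frac{N(j+\mu)}2\le\mu j.$$
Thus $L_Q(j,\mu)=N(j+Q\mu)/(Q+1)$. Since $N'=N(\omega+Q)/(Q+1)$, our lower bound equals $N(k+QM)/(Q+1)$. This is the value for $p=N$ in (1), so it is at least $L_Q(k,M)$. **(End of Proof)**

Units that gather around a true unit produce a different ideal.

**Lemma 6** *Let $a^*\in\mathbb R^M$ be nonzero and $0\le g<B$. Let $I^*$ be generated by the components of $\sum_{i=1}^{g+1}a_if(b_i)-a^*f(0)$ for all polynomials $f$. Then*
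$$\operatorname{lct}(I^*)\ge\max\{M+L_1(g+1,M),\ \ M+N-g+L_1(g,M+1)\}.$$

**(Proof of Lemma 6)** Take $Q=1$. First we note that every $v$, symmetric or not, satisfies
$$A_v(b)+M\ell(e)\ge eL_1(k,M)\qquad(k\le B).\tag{8}$$
To see this, adjoin $Mk$ new variables with the Gauss valuation. Use them as coefficients of a basis of $V_e^\perp$ to form the rows of a matrix $a'$. Then $I_1(k)$ has order at least $e$ at $(a',b)$. Differentiation in the new variables gives $A_v(a',b)\le A_v(b)+M\ell(e)$. Now apply Lemma 1(a) and Theorem 1.

Let $v$ attain $\operatorname{lct}(I^*)$, and put $e=v(I^*)$ and $k=g+1$. Some component of $a^*$ is a unit. So, modulo $\pi^e$, the value $f(b_0)$ is a fixed linear combination of the other values.

Consequently $s_{g+1}\ge e$, and dropping $b_0$ does not change the length $e+\ell(e)$ of the image of $V$ modulo $\pi^e$. As in (7),
$$A_v(a,b)\ge A_v(b)+M(e+\ell(e)).\tag{9}$$
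With (8), this proves the first bound.

For the second bound, translate the points by putting $b_i'=b_i-b_1$. Then $A_v(b)=A_v(b_2',\dots,b_{g+1}')+c$, where $c$ is the index for $b_0'$ with the other points fixed. The relation just noted replaces Lemma 2(b). So the maps $T_j$ at $b_0'$ can be used in (4) with $\sigma=e$.

Let $\theta\le g$ be the number of $l\ge1$ with $s_l<e$. Gaussian elimination, with pivots of least order, gives polynomials $f_1,\dots,f_\theta$ that vanish at $b_0'$ and are triangular with pivot orders $s_l$. Test the $T_j$, and the evaluations at $b_0'$ and the pivots, on the coordinates and on $1,f_1^2,\dots,f_\theta^2$. Then (4) gives
$$c\ge Ne-\sum_{l\le\theta}s_l\ge(N-g)e+\ell(e).$$
Insert this in (9), and apply (8) to $b_2',\dots,b_{g+1}'$ with $M+1$ in place of $M$. **(End of Proof)**

### 4.3. Application to Three-Layer Networks

For an input $x\in\mathbb R^N$, the learner and the true network output
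$$f(x,w)=\sum_{i=1}^{r+h}a_i\tanh(b_i\cdot x),\qquad f^*(x)=\sum_{j=1}^ra_j^*\tanh(b_j^*\cdot x),$$
plus standard normal noise in $\mathbb R^M$. We assume the following conditions.

(A1) The input distribution has compact support with nonempty interior.

(A2) The true network is minimal: $a_j^*\ne0$, $b_j^*\ne0$, and $b_j^*\ne\pm b_l^*$ for $j\ne l$.

(A3) $W$ is a cube $[-C,C]^d$, and all true weights lie in $(-C,C)$.

Put $\rho=N-M$ and
$$R(h)=\min_{0\le p\le\min(h,N)}\ \min\Big\{Mh,\ \ Nh-\tfrac23p(h+\rho-p),\ \ Nh-\tfrac12p(h+1+\rho-p)\Big\}.$$
The third entry is omitted if $r=0$. It is never needed when $h+\rho\ge6$, because its best $p$ can then be chosen with $h+\rho-p\ge3$.

**Theorem 2** *Assume (A1)–(A3) and $0\le h<B$. If $r\ge1$ and $1\le\rho\le3$, assume also $h\ge16$. Then*
$$F(n)=\lambda\log n+O(\log\log n),\qquad \lambda=\frac{r(M+N)+R(h)}2.$$

**(Proof of Theorem 2)** *Upper bound.* Keeping $r$ units within $\epsilon$ of the true ones costs a volume factor $\epsilon^{r(M+N)}$. For the other units, use $a=O(\epsilon)$, or use (6) with $Q=2$. Then $f-f^*=O(\epsilon)$, and we get the first two entries.

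For the third entry, match $r-1$ true units in this way. Apply (6), with $Q=1$, $k=h+1$ and $p\le h$, to the differences $b_i-b_r^*$ of the other units. Choose $a_k$ near $a_r^*$ so that $\sum_{i\le k}a_i=a_r^*+O(\epsilon)$. This costs a further factor $\epsilon^M$. Taylor expansion at $b_r^*$ again gives $f-f^*=O(\epsilon)$.

*Splitting into clusters.* This reduction is due to Aoyagi [5]. We include a proof of the direction we need. Fix a zero $w^0$ of $H$, and let $\mathfrak m$ be the maximal ideal of analytic germs there. Let $\mathcal I$ be generated by the components of $E_x[\psi(x)(f(x,w)-f^*(x))]$, for continuous $\psi$. Every element of $\mathcal I$ is $O(\sqrt H)$.

Modulo $\mathcal I+\mathfrak m^t$, the class of $f-f^*$ is an analytic function of $x$ with values in a finite-dimensional space. It vanishes on the support of the input distribution, hence everywhere. All odd Taylor coefficients of tanh are nonzero. So Krull's intersection theorem gives
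$$\sum_ia_iG(b_i)-\sum_ja_j^*G(b_j^*)\equiv0\pmod{\mathcal I}\tag{10}$$
for every odd polynomial $G$.

Change the signs of units so that no $b_i^0$ equals any $-b_j^*$. Put $Y_j=\{i:b_i^0=b_j^*\}$, and let $Y_0$ consist of the remaining indices. An odd polynomial can have any prescribed jet at $b_j^*$ and zero jets at the other points $b_i^0,b_l^*$. By (10) and Krull's theorem, $\mathcal I$ contains the ideal of Lemma 6 for the units in $Y_j$, centered at $b_j^*$. In particular, $|Y_j|=g_j+1$ with $g_j\ge0$.

Subtracting these relations from (10) shows that $\mathcal I$ also contains $I_2(g_0)$ for the $g_0$ units in $Y_0$. All these ideals involve separate variables. Let $U(g)$ be the bound of Lemma 6 minus $M+N$. By (F1), (F2) and Theorem 1, twice the local coefficient at $w^0$ is at least
$$r(M+N)+L_2(g_0,M)+\sum_{j=1}^rU(g_j),\qquad g_0+\dots+g_r=h.\tag{11}$$

*Comparison.* Since $U(0)\ge0$, we may assume $h\ge1$.

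The ratio $R(g)/g$ is nonincreasing in $g$. Indeed, for $p=0$ or $p>\rho$, the entries are affine in $g$ with nonnegative constant terms. For $1\le p\le\min(\rho,g)$, they are at least $Mg$, since $p(g+\rho-p)\le\rho g$.

Clearly $L_2(g,M)\ge R(g)$. It remains to prove $U(g)\ge gR(h)/h$ for $r\ge1$ and $1\le g\le h$. The first bound of Lemma 6 gives
$$U(g)\ge\min\{R(g),\ Mg-\rho\}.\tag{12}$$
Here the additional value $p=g+1$ contributes $Ng-(g+1)\rho/2$, which is at least $\min\{Ng,Mg-\rho\}$. There are four cases.

(i) Let $\rho\le0$. Then (12) gives $U(g)\ge R(g)$.

(ii) Let $\rho\ge1$ and $g\le5\rho-4$. For $p\le g$, we have
$$p(g+\rho-1-p)\le2(\rho-1)g.$$
Indeed, this inequality is affine in $g$ and holds at $g=p$. It also holds at $g=5\rho-4$, where the left side is at most $(3\rho-3)(3\rho-2)$. Thus $L_1(g,M+1)=(M+1)g$, and the second bound of Lemma 6 gives $U(g)\ge Mg\ge R(g)$.

(iii) Let $\rho\ge4$ and $g\ge5\rho-3$, so that $g\ge4\rho+1$. Take $p=\lfloor(5\rho+1)/2\rfloor\le g$. We have $p\le N$, because either $g+\rho\le2N$ or $M>N/\sqrt2$. The inequality
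$$\tfrac23p(g+\rho-p)\ge\rho(g+1)$$
holds at $g=4\rho+1$, where its left side is at least $(25\rho^2+10\rho)/6$. It persists for larger $g$, since $2p/3\ge\rho$. So $R(g)\le Mg-\rho$, and (12) gives $U(g)\ge R(g)$.

(iv) Let $1\le\rho\le3$ and $g\ge5\rho-3$. Then $Mg-\rho\ge(M-\frac12)g$. The conditions $16\le h<B$ and $M<N$ force $N\ge7$. Taking $p=7$ gives $R(h)/h\le R(16)/16\le M-\frac12$. The claim follows from (12).

Hence (11) is at least $r(M+N)+R(h)$ at every zero of $H$. **(End of Proof)**

## 5. Discussion & Conclusion

First, we compare the method with the Newton diagram. The regions (6) come from a monomial scaling followed by substitutions of the kind proposed in [1]. Without non-degeneracy, such a computation gives only an upper bound. Lemmas 1–5 prove that it is exact, without constructing a resolution.

The answer is also related to linear networks. The second entry of $L_Q(k,M)$ equals $(Nk+2Q\lambda_{\rm lin})/(Q+1)$, where $\lambda_{\rm lin}$ is the coefficient of reduced rank regression with true matrix zero [3].

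Second, Lemma 5 has a consequence for the growth of subrings, which is studied in [17], [18], [19]. The lower bound below is due to Brakenhoff and Isham [17], [19]. Lemma 5 shows that it is sharp.

**Corollary 1** *For every prime $p$ and $k\ge1$, consider $\sum_{\mathcal R}[\mathbb Z_p^{k+1}:\mathcal R]^{-s}$, summed over unital subrings of finite index. Its abscissa of convergence is*
$$s_*=\max_{0\le j\le k}\frac{j(k-j)}{2k-j}.$$

**(Proof of Corollary 1)** Take $Q=1$ and $N=k$. Let $\Delta$ be the ideal of maximal minors of $(b_i^\kappa)_{i\in X}$, so that $v(\Delta)=\sum s_i$. For $\mu=k-s_*$, we have $L_1(k,\mu)=\mu k$. Lemma 5 with $e>s_k$ and Lemma 1(b) give $\operatorname{lct}(\Delta)\ge k-s_*$.

By resolution of singularities, the $p$-adic integral $\int\|\Delta(b)\|^{s-k}db$ is therefore finite for $s>s_*$. The $k$ coordinate vectors of $b$ generate a subring of index $\|\Delta(b)\|^{-1}$. Those forming a basis of $\mathcal R\cap(0\times\mathbb Z_p^k)$ have measure proportional to $[\mathbb Z_p^{k+1}:\mathcal R]^{-k}$. Thus the series converges for $s>s_*$.

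Conversely, let $E$ be a direct summand of rank $j$ in $0\times\mathbb Z_p^k$. The subrings $\mathbb Z_p1+p^tE+p^{2t}\mathbb Z_p^{k+1}$ have index $p^{t(2k-j)}$, and there are at least $p^{tj(k-j)}$ of them. So the series diverges at $s_*$. **(End of Proof)**

Last, we consider model selection. Let $M=N=100$, so that $B=3158$. With $400$ redundant units, Theorem 2 gives $\lambda=100r+10000$, whereas BIC uses $100r+40000$. Such exact values can serve as references for Markov chain Monte Carlo and variational approximations in nonlinear networks of realistic size.

We have not determined the order $m$, the cases excluded in Theorem 2, or the coefficient for widths beyond $B$. Some restriction on the width is necessary, since the known formula for $N=1$ has further linear pieces [4], [5].
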